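# Analysis of the Possible Running Times of Simple Policy Iteration on Repeated Gadgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that on $n$ stacked copies of a two-sink acyclic MDP, simple policy iteration takes $O(1)$, $\Theta(n)$, $\Theta(n^2)$ or $\Theta(d^{n/2})$ iterations, for an integer $d\ge2$. With three sinks, fractional powers, intermediate growth and uncomputable growth rates all occur, and it is undecidable whether the running time is polynomial.

## I. Introduction

Simple Policy Iteration (SPI) solves a Markov Decision Problem (MDP) by improving one state at a time. Melekopoglou and Condon [1] proved that it can take exponential time. Consul, Dedhia, Ashutosh and Khirwadkar [2] extended their family to $k$ actions and obtained $(3+k)2^{n-2}-2$ iterations. Both families repeat one small gadget. The proof in [2] collapses the lowest copy into two sinks, observes that only the order of these sinks matters, and solves a linear recurrence. Its authors report that the other families they tried also grew with base 2.

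We ask which running times a repeated gadget can produce. For two sinks we give the complete list. For three sinks we show that any efficiently computable, monotone running time per copy can be prescribed up to polylogarithmic error terms, provided that it grows by a bounded factor per copy. We also characterise the possible exponential growth rates exactly.

Later lower bounds, such as [3], [4], analyse particular families, and we know of no earlier classification. The closest work simulates computation inside a single MDP, for Dantzig's rule [5] and for value iteration [6]. There the number of vertex values that carry the computation grows with the simulated device. Here three values suffice for every machine, because the tape is stored in the order in which those values change. Lemma VII.1 handles subtraction by an offset, as in [6]; see [7] for a related translation of ReLU networks into games. Undecidable and intermediate growth are classical for context-dependent Lindenmayer systems [8], [9], and our undecidability proof works by simulating such systems. Describing growth rates through computability follows the example of [10].

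Sections II and III give background and notation. Section IV defines the MDPs and Section V states the results. Section VI contains two examples and Section VII the proofs. Section IX shows that a count reported experimentally in [2] is optimal in its class.

## II. Background

All MDPs here are acyclic and undiscounted. The vertices are listed in order, starting with the *sinks*. Every other vertex has actions $0,1,\dots$, and each action is a rational probability distribution on earlier vertices. A vertex with one action is an *average vertex*, and a vertex with several is a *state vertex*. The only reward is the value of the sink that is reached.

A policy $\pi$ selects an action at each non-sink vertex. The value $V^\pi(s)$ is the expected reward from $s$, and $Q^\pi(s,a)$ is the mean of $V^\pi$ under action $a$ of $s$.

### A. Policy Iteration

Action $a$ is *improving* at $s$ if $Q^\pi(s,a)>V^\pi(s)$. We use the rule of [2]. SPI starts with action 0 everywhere. In each iteration it takes the highest-indexed vertex that has an improving action, and switches it to its highest-indexed improving action. It stops when no action is improving.

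## III. Notation

It is convenient to allow negative coefficients. A *circuit* has an input vector $u$ and gates $y_1,\dots,y_m$. Gate $i$ has a list $(g_{i,0},g_{i,1},\dots)$ of linear forms in $u,y_1,\dots,y_{i-1}$, and under action $a$ its value is $y_i=g_{i,a}$. The output $z$ is a vector of linear forms in $u$ and the gates.

SPI runs on a circuit with the forms as $Q$-values. For fixed $u$, each switch increases $(y_1,\dots,y_m)$ lexicographically. The number of switches is therefore bounded by a constant that depends only on the circuit.

A *stream* is a sequence of vectors, called its entries. A circuit $C$ processes a stream $x$ as follows, starting with action 0 everywhere. When an entry arrives, $C$ emits its output under the current policy. It then runs SPI to completion, emitting its output after every switch. The final policy is kept for the next entry. We write $C(x)$ for the emitted stream and $\mathrm{cost}(x)$ for the number of switches.

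To *reduce* a stream, delete its zero entries, identify vectors that are positive multiples of each other, and merge equal consecutive entries.

## IV. MDP Construction

A *$w$-sink gadget* $G$ is an MDP with rational sink values $\alpha_1,\dots,\alpha_w$ and designated output vertices $o_1,\dots,o_w$. The *tower* $G^n$ consists of $n$ copies of $G$:

- Copy 1 keeps its sinks.
- The sinks of copy $j+1$ are replaced by the outputs of copy $j$.
- The vertices of copy $j+1$ are indexed above those of copy $j$.

Subtracting the value of the last sink from all values turns a gadget into a circuit. Its inputs are $u_i=\alpha_i-\alpha_w$ and its outputs are $z_i=V(o_i)-V(o_w)$, for $i<w$.

For $k\ge3$, the gadget of [2] has two sinks and initial input $u=-1$. As a circuit it is a single gate $y$ with

$$\text{forms }(u,\ 0,\ q_2u,\ \dots,\ q_{k-1}u),\qquad z=y-u/2, \tag{1}$$

where $0<q_2<\dots<q_{k-1}=1/2$. The MDP $\mathcal F(n,k)$ of [2] is its tower, except that the top state vertex is simplified.

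## V. Simple Policy Iteration on Towers

Let $\mathcal N_G(n)$ be the number of iterations of SPI on $G^n$. Implied constants may depend on $G$. The *growth rate* of $G$ is $\limsup_n(1+\mathcal N_G(n))^{1/n}$.

Call $f:\mathbb N\to[1,\infty)$ *admissible* if it is nondecreasing, $f(n+1)=O(f(n))$, and $\log_2f(n)$ can be computed to within 1 in time polynomial in $\log n$. We shall prove the following.

**(A) Two sinks.** For any number of actions, $\mathcal N_G(n)$ is $O(1)$, $\Theta(n)$, $\Theta(n^2)$, or $\Theta(d^{n/2})$ for an integer $d\ge2$. The case and the value of $d$ can be computed from $G$. Every case and every $d$ occur with at most three actions per vertex.

**(B) Three sinks, two actions.** It is undecidable whether $\mathcal N_G(n)$ is $O(n^2)$ or $\Omega(2^n)$, even when one of the two is promised.

**(C) Three sinks, three actions.** For every admissible $f$ there are a gadget $G$ and constants $c,c_1,c_2>0$ such that, for all large $n$,

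$$c_1\,f\big(n-\lceil\log^c n\rceil\big)\ \le\ \mathcal N_G(n+1)-\mathcal N_G(n)\ \le\ c_2\big(f(n)+\log^c n\big). \tag{2}$$

**(D) Consequences.** Three-sink gadgets attain $\Theta(n^\beta)$ for every rational $\beta>1$, and $\Theta(2^{n^\beta})$ for every rational $0<\beta<1$. Their growth rates are exactly the reals $\rho\ge1$ that are the limit superior of a computable sequence of rationals. More sinks give no further growth rates.

The gadgets constructed for (A)–(D) need only the vertex types of [1]: state vertices with deterministic actions, and average vertices that toss a fair coin.

## VI. Examples

**The gadget (1).** On the entry $-1$, the gate moves through the actions $0,k-1,k-2,\dots,1$. On a following entry $+1$, it moves through $1,k-1,0$. In both cases $z$ rises from $-1/2$ to $1/2$. An alternating stream that starts with $-1$ therefore yields such a stream of twice the length, after reduction. This is the source of the base 2.

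**The twin.** A *twin on $g$* consists of a lower gate $y$ and an upper gate $y'$, both with forms $(0,g)$. Its output is $p=y'-y$. The table shows its response to the stream $(1,-2)$.

| $g$ | actions of $y',y$ | $p$ |
|:-:|:-:|:-:|
| $1$ | 0, 0 | 0 |
| $1$ | 1, 0 | 1 |
| $1$ | 1, 1 | 0 |
| $-2$ | 1, 1 | 0 |
| $-2$ | 0, 1 | 2 |
| $-2$ | 0, 0 | 0 |

A twin remembers the sign of the last nonzero value of $g$, and initially it remembers "negative". On an entry of the opposite sign it emits the *pulse* $0,|g|,0$. On any other entry it emits 0.

## VII. Proof

We first pass from MDPs to streams. We then treat two sinks, and finally three.

**Lemma VII.1.** *Let $C$ be a circuit with integer coefficients, $w-1$ inputs and $w-1$ outputs. There is a $w$-sink gadget whose state vertices correspond to the gates of $C$, which makes the same switches and whose output is a fixed positive multiple of that of $C$. Its state vertices have deterministic actions, and its average vertices are fair coins.*

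*Proof.* Call a linear combination of vertex values *balanced* if its coefficients are dyadic and sum to zero. The inputs $\alpha_i-\alpha_w$ are balanced.

Suppose that $y_1,\dots,y_{i-1}$ have been expressed as balanced combinations, valid under every policy. Then each $g_{i,a}$ is balanced. Let $\nu$ be a convex combination of all values constructed so far, with positive dyadic coefficients. If $\varepsilon$ is a small enough power of $1/2$, every $\nu+\varepsilon g_{i,a}$ is a convex combination. Add a vertex $s$ with these distributions as its actions. Then $Q(s,a)=\nu+\varepsilon g_{i,a}$, so the improving actions agree with those of gate $i$. Moreover $y_i=(V(s)-\nu)/\varepsilon$ is balanced.

In the same way, add outputs with values $\nu+\varepsilon z_1,\dots,\nu+\varepsilon z_{w-1},\nu$. Finally, replace each dyadic distribution by a binary tree of fair coins. ∎

Part (b) of the next lemma extends the sink-invariance lemma of [2].

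**Lemma VII.2.**

*(a) Let $C'$ read the output of $C$ and be indexed above it. On a stream $x$, the combined circuit emits $C'(C(x))$. Its switches are those of $C$ on $x$ together with those of $C'$ on $C(x)$.*

*(b) The reduction of $x$ determines both $\mathrm{cost}(x)$ and the reduction of $C(x)$.*

*Proof.* (a) Nothing in $C$ depends on $C'$. Since $C'$ has priority, it runs to completion after each new entry and after each switch of $C$.

(b) Scaling an entry by a positive number scales all forms and changes no comparison. A zero entry causes no switch and emits zero. A repetition of the previous nonzero entry also causes no switch, and it repeats the last vector emitted for that entry. ∎

Let $x_0$ be the one-entry stream given by the sink values, and put $x_{j+1}=G(x_j)$. We may reduce all these streams, and

$$\mathcal N_G(n)=\sum_{j=0}^{n-1}\mathrm{cost}(x_j). \tag{3}$$

### A. Two sinks

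**Lemma VII.3.** *If a circuit is fed the same block of entries repeatedly, its policy at the end of a block is eventually constant.*

*Proof.* We use induction on the gates. Suppose the claim holds below gate $i$. Then gate $i$ eventually sees the same sequence of $Q$-vectors in every block, and it reaches an optimal action for each vector before the next one arrives.

Let $O$ be the set of optimal actions for one such vector. An action in $O$ is kept. From an action outside $O$, the gate ends at $\max O$, because $\max O$ remains improving until $O$ is entered.

Let $\varphi$ be the composition of these maps over one block. It suffices to show that $\varphi$ has no cycle of length greater than 1. Suppose $a<b$ lie on such a cycle, and follow two tokens started at $a$ and $b$. They never meet, so they never move at the same step. When one token moves, the other lies in $O$, so the moving token lands strictly above it.

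The minimum of the two positions therefore never decreases, and it increases whenever the lower token moves. The pair returns to $(a,b)$, so the token at $a$ never moves. Thus $\varphi(a)=a$, a contradiction. ∎

With two sinks the entries are scalars. A nonempty reduced stream alternates in sign, so we denote it by $(e,L)$, where $e$ is its first sign and $L$ is its length.

**Lemma VII.4.** *For each integer $d\ge1$ there is a circuit, with at most three actions per gate, that switches on every entry of a reduced stream and maps*

$$(+,L)\mapsto(-,\ L+1),\qquad (-,L)\mapsto\big(+,\ L+1+2(d-1)\lfloor L/2\rfloor\big).$$

*Proof.* Take the entries to be $u=\pm1$. A *skew twin* is a twin on $u$ whose upper gate lists its forms as $(u,0)$. On the first entry its output is $u$, and one switch takes it to 0. From then on it behaves as an ordinary twin.

At the bottom, place three skew twins with outputs $s_1,s_2,s_3$. Above them place $d-1$ units. From top to bottom, a unit consists of:

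- a gate $y$ with forms $(0,-3p,-p')$;
- a skew twin with output $p$;
- an ordinary twin on $u$ with output $p'$.

The output is $z=2u-s_1-s_2-s_3+\sum y$, where the sum is over the units.

On the first entry, $z$ starts at $-u$ and the units run first. If $u=1$, then $p$ and $p'$ are nonnegative now and on all later entries, so each $y$ keeps action 0 forever. If $u=-1$, each $y$ switches to action 1, takes the value 3, and returns to the value 0 when $p$ does. Meanwhile $z$ stays positive. The bottom twins then take $z$ through $-u,0,u,2u$. The first entry thus contributes the two signs $-u,u$.

On a later entry, $z$ starts and ends at $2u$. The pulses of the bottom twins have height 1 and do not change its sign. If the first entry was $-1$, each unit also acts as follows.

1. The pulse of $p$ makes $y=-3$. Actions 0 and 2 are both improving, and the gate chooses 2.
2. The pulse of $p'$ makes $y=-1$. Actions 0 and 1 are both improving, and the gate returns to 1.

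So each unit adds two sign changes when $u=1$, and none when $u=-1$. The stream $(-,L)$ has $\lfloor L/2\rfloor$ positive entries. ∎

**Theorem VII.5 (Two sinks).** *Statement (A) holds.*

*Proof.* Let $L'(e,L)$ be the length of the reduced output on $(e,L)$. A prefix of the input yields a prefix of the output. Hence the first sign of a nonempty output depends only on $e$.

By Lemma VII.3, on a long alternating input every two entries eventually produce the same switches and the same block of outputs. Read cyclically, this block has an even number of sign changes. So there are integers $\lambda_e,\kappa_e\ge0$ and $L_*\ge1$ such that, for $L\ge L_*$,

$$L'(e,L+2)=L'(e,L)+2\lambda_e,\qquad \mathrm{cost}(e,L+2)=\mathrm{cost}(e,L)+\kappa_e. \tag{4}$$

These integers can be computed by simulating until the policies two entries apart agree. If $\kappa_e=0$, each late entry emits a single value, so $\lambda_e\le1$.

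If some reduced stream occurs twice among the $x_j$, the costs are eventually periodic. Then (3) is $O(1)$ or $\Theta(n)$. This includes the case of an empty stream.

Otherwise $x_j=(e_j,L_j)$ with $L_j\to\infty$. The signs are obtained by iterating a map on at most two points, so $e_{j+2}=e_j$ for $j\ge1$. Put $d=\lambda_{e_1}\lambda_{e_2}$. By (4),

$$L_{j+1}=\lambda_{e_j}L_j+O(1),\qquad L_{j+2}=d\,L_j+O(1).$$

In particular $d\ge1$. There are two cases.

- Suppose $d\ge2$. Since $L_j\to\infty$, we get $L_j=\Theta(d^{j/2})$. For at least every second $j$ we have $\lambda_{e_j}\ge2$, and hence $\kappa_{e_j}>0$. So (3) is $\Theta(d^{n/2})$.
- Suppose $d=1$. For large $j$, the pair $(e_j,\ L_j\bmod2)$ determines $L_{j+1}-L_j$, the next such pair, and $\mathrm{cost}(x_j)-\kappa_{e_j}L_j/2$. All of these are therefore eventually periodic, and $L_j=\Theta(j)$. So (3) is $\Theta(n^2)$ if $\kappa_{e_1}+\kappa_{e_2}>0$. Otherwise it is $O(1)$ or $\Theta(n)$.

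To decide the case, compute $x_0,x_1,\dots$ until either a stream repeats or the following certificate appears: $d\ge1$, and there are $1\le i<j$ with $e_i=e_j$, with $L_j-L_i$ positive and even, and with $L_i,\dots,L_j\ge L_*$. If no stream ever repeats, such a certificate appears. Conversely, given a certificate, (4) and induction show that $L_{j+t}-L_{i+t}$ is positive and even for all $t\ge0$. The lengths are then unbounded, so no stream repeats. The remaining distinctions can be read from $d$, the $\kappa_e$, and one period of the costs.

It remains to realise each case. A circuit without gates gives $O(1)$. A single gate with forms $(0,u)$, output $z=u$ and initial input 1 gives $\Theta(n)$. In Lemma VII.4 the lengths strictly increase and satisfy $L_{j+2}=dL_j+O(1)$, and the costs are $\Theta(L_j)$. This gives $\Theta(n^2)$ for $d=1$ and $\Theta(d^{n/2})$ for $d\ge2$. Lemma VII.1 turns these circuits into gadgets. ∎

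### B. Three sinks

The entries are now vectors in the plane, so a stream can spell a word. We use two codes for words, each defined letter by letter.

- In the *planar code*, the alphabet is $\{2,\dots,q\}$. The letter $a$ is written as the two entries $(a,1),(0,1)$.
- In the *unit code*, each letter $a$ has two coordinates, named $a$ and $\bar a$. It is written as the corresponding two unit vectors, in that order. We write $\Sigma u$ for the sum of the coordinates of $u$.

The planar code is used between copies of the gadget, and the unit code inside a copy.

Consider a circuit whose scalar output $h$ is negative whenever it has finished an entry of the stream under consideration. A *trigger* is such a circuit with a twin on $h$ placed above it. The trigger *fires* on an entry if $h$ is positive at some moment while that entry is processed.

**Lemma VII.6.** *Let triggers $T_1,\dots,T_r$ read the same input, with $T_1$ indexed highest, then $T_2$, and so on. Let their outputs be $p_1,\dots,p_r$, and put $z=\sum p_iv_i$ for fixed nonzero vectors $v_i$. Up to reduction, each entry makes this circuit emit the vectors $v_i$ of the triggers that fire, in order.*

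*Proof.* Each top twin remembers "negative" at the start of an entry. Its output is therefore nonnegative, starts and ends at 0, and is positive at some moment exactly if the trigger fires. The triggers are independent, so they run one after another. While one runs, all the others have output 0. ∎

By using several copies of a trigger, we can make it *print* any fixed sequence of nonzero vectors each time it fires.

**Lemma VII.7.** *The following triggers exist. The first two use only two-action gates.*

1. *Letter trigger. On a planar code, it fires once for each occurrence of a given letter $a$, on the second entry of that occurrence. It does not fire on the one-entry stream $(-1,1)$.*
2. *Pair trigger. On a unit code, for given distinct coordinates $r$ and $s$, it fires exactly on those entries $s$ that directly follow an entry $r$.*
3. *Latch trigger. Let some letters be marked, and let $P$ be an unmarked letter. On a unit code, it fires exactly on those entries $P$ that have a marked letter somewhere before them.*

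*Proof.* (1) Put $g_a=2u_1-(2a-1)u_2$. At $(b,1)$ this is an odd integer, and it is positive exactly when $b\ge a$. Give gates $y_1,y_4$ the forms $(0,g_{a+1})$, and gates $y_2,y_3$ the forms $(0,g_a)$. Let

$$h=(y_3-y_2)-3(y_4-y_1)-2u_2.$$

At the end of an entry $h=-2$, and after $(0,1)$ all four actions are 0. Consider the entries $(b,1),(0,1)$.

- If $b<a$, nothing switches. The same holds for the entry $(-1,1)$.
- If $b>a$, the gates switch in the order $4,3,2,1$ on both entries. So $y_3-y_2$ is nonzero only while $y_4-y_1=|g_{a+1}|$. Since $|g_a|\le|g_{a+1}|+2\le3|g_{a+1}|$, we have $h<0$ throughout.
- If $b=a$, only gates 3 and 2 switch. The maximum of $h$ is $-1$ on the first entry and $2a-3>0$ on the second.

(2) Take a twin on $u_r-2u_s-\sum_{i\ne r,s}u_i$, with output $p$. It remembers "positive" exactly when the last entry was $r$. Its pulse has height 2 when $s$ follows $r$, and all its other pulses have height 1. Put $h=2p-3\Sigma u$.

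(3) Let $u_M$ be the sum of the unbarred coordinates of the marked letters. Take one gate $y$ with

$$\text{forms }(0,\ u_M-u_P,\ -u_{\bar P}),\qquad h=-2y+2u_P-3\Sigma u.$$

We always have $y\ge-1$, and $y\ge0$ at the end of an entry. So $h$ is negative at the end of an entry. It is positive exactly when the entry is $P$ and the gate is at action 1.

The gate keeps action 0 until the first marked letter, which moves it to action 1. After that, each entry $P$ makes actions 0 and 2 improving, and the gate chooses 2. The following entry $\bar P$ makes actions 0 and 1 improving, and the gate chooses 1. No other entry moves it. Hence every later $P$ finds the gate at action 1. ∎

The latch relies on the action rule of [2]. Because the highest-indexed improving action is chosen, the stored bit can be read any number of times without being erased.

A *rewriting system* acts on words $\vdash a_1\cdots a_L\dashv$ with $L\ge1$, over a finite alphabet. It is given by an initial word $W_0$, a set of marked letters, an unmarked letter $P$, an integer $D\ge1$, and a nonempty word $\chi(a,b,c)$ without end markers for each triple of symbols. The word $W_{j+1}$ is obtained from $W_j$ in two steps:

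1. Replace every $a_i$ simultaneously by $\chi(a_{i-1},a_i,a_{i+1})$, where $a_0$ and $a_{L+1}$ are the end markers.
2. In the result, replace each $P$ that has a marked letter somewhere to its left by $P^D$.

**Lemma VII.8 (Simulation).** *From any rewriting system one can compute a three-sink gadget $G$, with at most three actions per vertex, such that*

$$\mathcal N_G(j+1)-\mathcal N_G(j)=\Theta(|W_j|).$$

*If no letter is marked, two actions suffice.*

*Proof.* Take sink values $(-1,1,0)$, so that $x_0$ is the single entry $(-1,1)$. The end markers are encoded like the other letters. Stack the following four circuits from bottom to top, each built as in Lemma VII.6.

1. The letter trigger for $a$ prints the unit code of $a$. In addition, plain twins on $-2u_1-u_2$ print the unit code of $W_0$. These twins pulse on $x_0$, and never on a planar code.
2. The pair trigger for $\bar a,b$ prints the unit code of a new letter $[ab]$.
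3. The pair trigger for $\overline{[ab]},[bc]$ prints the unit code of $\chi(a,b,c)$. This word is preceded by $\vdash$ if $a$ is $\vdash$, and followed by $\dashv$ if $c$ is $\dashv$.
4. The pair trigger for $a,\bar a$ prints the planar code of $a$. The latch trigger prints the planar code of $P^{D-1}$. It is omitted if no letter is marked.

Consecutive entries of a code are never proportional, so reduction loses no letters. Stages 2 and 3 perform the first rewriting step, and stage 4 performs the second. By Lemma VII.2, the stack maps $x_0$ to the planar code of $W_1$, and the planar code of $W_j$ to that of $W_{j+1}$.

The stack has two inputs, two outputs and integer coefficients, so Lemma VII.1 turns it into a three-sink gadget. The code of $W_j$ has $2|W_j|$ entries, and each causes a bounded number of switches. Each letter causes at least one switch in stage 1. Now apply (3). ∎

One step of a one-tape Turing machine, with tape infinite to the right, can be written as a rule $\chi$. Each visited cell is a letter, and the scanned cell also records the state. When the head moves beyond the last visited cell, the rule appends a new cell.

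**Theorem VII.9 (Undecidability).** *Statement (B) holds.*

*Proof.* Let $\chi$ simulate a given machine on a blank tape, with no marked letters. When the machine halts, let $\chi$ replace the scanned cell by $P$. Let it always replace $P$ by $PP$.

If the machine never halts, then $|W_j|=O(j)$ and $\mathcal N_G(n)=O(n^2)$. If it halts, then $|W_j|=\Omega(2^j)$ and $\mathcal N_G(n)=\Omega(2^n)$. ∎

For (C) we use a machine with some marked states. A step is *marked* if it ends in a marked state. Let $\mu(n)$ be the number of marked steps among the first $n$.

**Lemma VII.10.** *Let $f$ be admissible. Choose a power of two $D\ge2$ with $f(n+1)\le Df(n)$ for all $n$, and put $H=\log_Df$. There are a one-tape machine and a constant $c$ such that, for large $n$, the machine visits at most $\log^cn$ cells in $n$ steps and*

$$H\big(n-\lceil\log^cn\rceil\big)-3\ \le\ \mu(n)\ \le\ H(n).$$

*Proof.* The function $H$ is nonnegative, and its increments lie in $[0,1]$. Separate tracks of the tape hold binary numbers $t,\mu,\ell,m$, with $m=0$ initially. A further track is the tape of a program that repeats the following loop:

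> Copy $t$. Compute an integer in $[H(t)-3,\,H(t)]$ from the copy. Replace $m$ by that integer if it is larger.

The machine works in *cycles*. A cycle consists of a fixed number of round trips over the workspace, so its duration is a fixed linear function of the size of the workspace. At the start of a cycle, $t$ is the elapsed time, $\mu$ is the number of marked steps so far, and $\ell$ is the duration of this cycle. According to the values at its start, the cycle marks

- all its steps, if $\mu+\ell\le m$;
- exactly one step, if $\mu<m<\mu+\ell$;
- no step, if $\mu=m$.

During the cycle, the machine executes one instruction of the program and updates $t$ and $\mu$. If some track is within a fixed margin of the end of the workspace, it allots one more cell to the next cycle and adds the corresponding constant to $\ell$. Finally it makes the comparisons for the next cycle. Copying, adding and comparing aligned binary numbers each take a bounded number of round trips, so all this fits in one cycle.

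By construction $\mu\le m\le H$ at all times, which gives the upper bound. Up to time $n$, the workspace, the duration of a cycle and the duration of a program loop are all polylogarithmic in $n$. So there is an integer $R\ge H(0)+3$, polylogarithmic in $n$, that bounds the cycle durations and satisfies

$$m(t)\ge H(t-R)-3\qquad(R\le t\le n).$$

In particular, $H(t)-m(t)\le2R$ for all $t\le n$.

We claim that $H-\mu\le4R$ at the start of every cycle up to time $n$. This holds initially. A fully marked cycle does not increase $H-\mu$. Any other cycle starts with $m-\mu<R$, hence with $H-\mu<3R$, and so it ends with $H-\mu<4R$.

Now take a cycle that starts at a time $t\in[n-4R^2-3R,\ n-4R^2-2R]$. From time $t+R$ on, $m\ge H(t)-3$. Every cycle starting from then on raises $\mu$ by at least 1, until $\mu\ge H(t)-3$. By the claim, $4R$ such cycles suffice, and they end by time $t+2R+4R^2\le n$. Thus $\mu(n)\ge H(n-7R^2)-3$. ∎

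**Theorem VII.11 (Prescribed running time).** *Statement (C) holds.*

*Proof.* Let $\chi$ simulate the machine of Lemma VII.10 and leave $P$ unchanged. Mark the letters that record a marked state. Let $W_0$ consist of the initial configuration followed by one $P$, between end markers.

Then $W_n$ consists of the configuration at time $n$ followed by $D^{\mu(n)}$ letters $P$. Lemmas VII.8 and VII.10 give (2). ∎

**Theorem VII.12 (Growth types and rates).** *Statement (D) holds.*

*Proof.* For $\beta>1$, take $f(n)=(n+1)^{\beta-1}$. For $0<\beta<1$, take $f(n)=(n+n_0)^{\beta-1}2^{(n+n_0)^\beta}$ with $n_0$ large. Both functions are admissible, outgrow every power of $\log n$, and satisfy $f(n-\lceil\log^cn\rceil)=\Theta(f(n))$. Summing (2) gives $\Theta(n^\beta)$ and $\Theta(2^{n^\beta})$ respectively.

For any gadget, $\mathcal N_G(n)$ is computable and is less than the number of policies of $G^n$. Approximating $(1+\mathcal N_G(n))^{1/n}$ to within $1/n$ shows that the growth rate is finite and has the stated form.

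Conversely, let $\rho\ge1$ have that form. By truncating the sequence and approximating logarithms, we obtain an integer $K\ge1$ and a computable sequence of rationals $\theta_i\in[0,K]$ with $\limsup\theta_i=\log_2\rho$. Fix a machine that prints this sequence, finishing $\theta_i$ at time $\tau_i$. Put $n_i=2^{\tau_i}$ and

$$F(n)=\max\Big(0,\ \sup_i\big[\theta_in_i-2K\max(0,\,n_i-n)\big]\Big).$$

This function is nondecreasing, with increments at most $2K$. Terms with $n_i\ge2n$ are nonpositive, so computing $F(n)$ requires running the printing machine for only $O(\log n)$ steps. Hence $f=2^F$ is admissible.

The $i$th term is at most $\theta_i\min(n,n_i)$. Therefore $\limsup F(n)/n\le\log_2\rho$, and the upper bound in (2) gives a growth rate of at most $\rho$. Also $F(n_i)\ge\theta_in_i$. The lower bound in (2), taken at $n=n_i+\lceil\sqrt{n_i}\,\rceil$, gives a growth rate of at least $\rho$. ∎

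## VIII. Conclusion

The recurrence found in [2] reflects a general property of two sinks, which force the growth rate to be the square root of an integer. With a third sink the growth rate can be $3/2$, $\pi$ or an uncomputable number, and no algorithm can tell which gadgets yield exponential lower bounds.

These rates are measured per copy of the gadget, so they are not worst-case bounds per state. Our constructions use exact ties between $Q$-values, which also occur in [2]. We leave open whether (B) holds for towers without ties, and whether two actions suffice in (C).

## IX. Additional Result

The last section of [2] reports from experiments that changing the top state raises the count to order $(k+1)2^{n-1}$, with $2k$ iterations at $n=2$. We show that this is the exact optimum for two sinks and one state vertex per copy.

**Theorem IX.1.** *Let $k\ge3$. Stack $n\ge1$ two-sink gadgets, not necessarily equal, each having one state vertex with $k$ actions. Then SPI takes at most $(k+1)2^{n-1}-2$ iterations. The tower of (1) attains this bound.*

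*Proof.* Each gadget is a single gate $y$ with forms $q_au$, and its output is linear in $u$ and $y$. While one entry is processed, $y$ increases, so the output is monotone. Each entry therefore contributes at most two entries to the reduced output, and $x_j$ has length at most $2^j$.

On a positive entry, the gate can switch to $a$ only if $q_a>q_b$ for all $b>a$. On a negative entry, it can do so only if $q_a<q_b$ for all $b>a$. Only $a=k-1$ satisfies both conditions. Hence two consecutive entries cost at most $k+1$ switches, while a single entry costs at most $k-1$. The total is at most

$$(k-1)+\sum_{j=1}^{n-1}2^{j-1}(k+1)=(k+1)2^{n-1}-2.$$

By Section VI, the gadget (1) doubles the stream, and spends $k-1$ and 2 switches on alternate entries. So it attains equality. ∎

## References

[1] M. Melekopoglou and A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA Journal on Computing* 6(2), 1994.

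[2] S. Consul, B. Dedhia, K. Ashutosh and P. Khirwadkar. Analysis of lower bounds for simple policy iteration. arXiv:1911.12842, 2019.

[3] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah and S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. *IEEE CDC*, 2020. arXiv:2009.07842.

[4] Y. Disser and N. Mosis. A unified worst case for classical simplex and policy iteration pivot rules. *ISAAC*, 2023. arXiv:2309.14034.

[5] J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015. arXiv:1404.0605.

[6] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.

[7] S. Gaubert and Y. Vlassopoulos. ReLU and softplus neural nets as zero-sum turn-based games. arXiv:2512.20582, 2025.

[8] P. M. B. Vitányi. Growth of strings in context dependent Lindenmayer systems. In *L Systems*, LNCS 15, Springer, 1974.

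[9] J. Karhumäki. An example of a PD2L-system with the growth type 2½. *Information Processing Letters* 2, 1974.

[10] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171(3), 2010.
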